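# A short proof that mining contrast subspaces is MAX SNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** A contrast subspace is a set of dimensions in which a query object is likely under one class and unlikely under another. Duan et al. stated that finding the best one is MAX SNP-hard, when likelihoods are Gaussian kernel estimates with a common bandwidth. We give a short proof in the same model, by one direct reduction from independent set in graphs of bounded degree. It uses one object per vertex, one per edge, and the origin. It works for every bandwidth, and it covers both the problem with a given query and the problem in which the query ranges over the positive class. Separately, we show that the original reduction from emerging pattern mining is not an L-reduction, and we give one that is, for instances with a positive optimum.

**Keywords** Contrast subspace · L-reduction · Independent set

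## 1 Introduction

Suppose an engineer has sensor readings from one machine, together with past readings from failing machines and from healthy ones. She would like to know on which sensors her machine looks most like the first group and least like the second. Duan et al. [4] formalized such questions as *contrast subspace mining*. They justified their heuristic approach by a theorem that the problem, with a common Gaussian bandwidth, is MAX SNP-hard. This paper gives a simpler proof of that theorem.

*Challenges:* The analysis in [4] involves two problems. In **CS** the query is given, while in Complete-**CS** it may be any positive object. A reduction to Complete-**CS** must control every query in every subspace. A single positive object that is far from all negative ones has a huge contrast, which hides whatever the reduction meant to encode.

*Our contributions:* All results concern the common-bandwidth model, as does the theorem in [4].

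- We prove that **CS** and Complete-**CS** are both MAX SNP-hard, so neither has a polynomial time approximation scheme (PTAS) unless P = NP. For **CS**, the formal conclusion in [4] is only the absence of a PTAS.
- The proof rests on one formula for the contrast. We place all positive objects at the same short distance from a single negative object, so that changing the query only adds a constant to the numerator. The proof needs no intermediate problem, no replicated objects and no limiting argument.
- The hardness result in [4] is derived from a claimed L-reduction from emerging pattern mining. We give a counterexample to that claim and a correct reduction for instances with a positive optimum. Our hardness proof does not depend on this part.

*Organization:* Sect. 2 discusses earlier work. Sect. 3 states the problems and contains the whole hardness proof. Sect. 4 treats emerging patterns, and Sect. 5 concludes.

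## 2 Related work

Contrast subspaces were introduced in [3], and the complexity analysis was given in full in [4]. We know of no other proof of the hardness theorem. That analysis starts from emerging pattern mining, which Wang et al. [6] showed to be MAX SNP-hard. It replicates transactions, replaces every zero by a fresh value, and takes a scale parameter large. We borrow two ideas from it: distant coordinates make the Gaussian kernel behave like an indicator, and one extra negative object anchors the denominator. Unlike [4], we keep the positive objects close to that anchor.

Encoding a graph so that good feature sets are vertex covers is a standard device in feature selection. It appears in the work of Davies and Russell [2], and we use it too. Their objective is the size of a feature set that separates two classes exactly, whereas ours is a ratio of kernel sums.

We rely on two classical results.

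- Papadimitriou and Yannakakis [5] proved that, for some constant $\Delta$, finding a maximum independent set in a graph of maximum degree at most $\Delta$ is MAX SNP-hard. We call this problem **IS**. They also showed that L-reductions compose and preserve the existence of a PTAS.
- Arora et al. [1] proved that no MAX SNP-hard problem has a PTAS unless P = NP.

## 3 Problem formulation and analysis

### 3.1 Problem definition

Objects are real vectors indexed by a set $D$ of dimensions, and a *subspace* is a non-empty set $S\subseteq D$. Write $\langle x,y\rangle_S=\sum_{i\in S}x_iy_i$ and $\|x\|_S^2=\langle x,x\rangle_S$. Fix any bandwidth $h>0$. For classes $O_+$ and $O_-$ and a query $q$, put

$$
K_S(q,o)=\exp\Big(-\frac{\|q-o\|_S^2}{2h^2}\Big),\qquad
c(S,q)=\frac{\sum_{o\in O_+}K_S(q,o)}{\sum_{o\in O_-}K_S(q,o)}.
$$

The following are Definitions 2 and 3 of [4].

**Definition 1** (**CS**) Given $q$, $O_+$ and $O_-$, maximize $c(S)=c(S,q)$ over all subspaces $S$.

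**Definition 2** (Complete-**CS**) Given $O_+$ and $O_-$, maximize $c(S)=\max_{q\in O_+}c(S,q)$ over all subspaces $S$.

All coordinates that we construct are integer multiples of $h$. We measure them in units of $h$, and so take $h=1$ from now on.

### 3.2 Complexity analysis

Let $G=(V,E)$ be an instance of **IS** with $n$ vertices. Edgeless graphs are trivial, so we assume $E\neq\emptyset$, and hence $n\ge2$.

**Reduction 1** *Take $D=V$, and let $e_v$ be the unit vector of dimension $v$.*

- *Set $O_+=\{e_v\mid v\in V\}$.*
- *Set $O_-=\{0\}\cup\{-2n(e_u+e_v)\mid uv\in E\}$.*
- *For **CS**, take the query $q=0$.*

*Map a subspace $S$ back to $g(S)=V\setminus S$ if this set is independent, and to $g(S)=\emptyset$ otherwise.*

Both maps take polynomial time. Table 1 shows an example.

**Table 1** Reduction 1 applied to the path with edges $uv$ and $vw$

| Source | $O_+$ | $O_-$ |
|---|---|---|
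| Vertices | $(1,0,0),\ (0,1,0),\ (0,0,1)$ | |
| Edges | | $(-6,-6,0),\ (0,-6,-6)$ |
| Origin | | $(0,0,0)$ |

**Theorem 1** *Reduction 1 is an L-reduction from **IS** to **CS**, and also from **IS** to Complete-**CS**. Hence both problems are MAX SNP-hard, for every common bandwidth $h>0$.*

We recall the notion being used, in its form for maximization problems.

**Definition 3** (*L-reduction* [5]) An L-reduction consists of polynomial time maps, one taking each source instance to a target instance and one, $g$, taking target solutions back to source solutions. Let $k^*$ and $OPT$ be the source and target optima. There must be constants $\alpha,\beta>0$ such that

- (c1) $OPT\le\alpha k^*$;
- (c2) for every target solution $S$, the value $k$ of $g(S)$ satisfies $k^*-k\le\beta\,(OPT-c(S))$.

*Proof of Theorem 1* Let $t=e^{-1/2}$, so that $1/2<t<2/3$, and let $\epsilon=n^2e^{-2n^2}$. Fix a subspace $S$ and a query $q\in O_+\cup\{0\}$. Put $I=V\setminus S$, and let $m(I)$ be the number of edges with both ends in $I$.

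Divide the numerator and the denominator of $c(S,q)$ by $K_S(q,0)$. Each object $o$ then contributes $\exp(\langle q,o\rangle_S-\|o\|_S^2/2)$.

- The object $e_v$ contributes $1$ if $v\in I$. If $v\in S$ it contributes $t$, unless it is the query, in which case it contributes $1/t$.
- The origin contributes $1$, and so does each edge with both ends in $I$.
- Any other edge has $\langle q,o\rangle_S\le0$ and $\|o\|_S^2\ge4n^2$. These edges contribute at most $\epsilon$ in total.

Thus the denominator lies between $1+m(I)$ and $1+m(I)+\epsilon$. The numerator is $tn+(1-t)|I|$, plus a bonus of $1/t-t$ if $q=e_v$ with $v\in S$. In **CS** the bonus is never earned. In Complete-**CS** some query always earns it, because $S\ne\emptyset$. So let $b=0$ for **CS** and $b=1/t-t$ for Complete-**CS**, and define $\varphi(k)=b+tn+(1-t)k$. In both problems,

$$
\frac{\varphi(|I|)}{1+m(I)+\epsilon}\ \le\ c(S)\ \le\ \frac{\varphi(|I|)}{1+m(I)}. \tag{1}
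$$

Note that $\varphi$ is increasing and that $\varphi(n)=b+n\le2n$.

If $I$ is not independent, then (1) and $t>1/2$ give $c(S)\le(b+n)/2\le\varphi(0)$. If it is independent, then $c(S)\le\varphi(|I|)$. In either case,

$$
c(S)\le\varphi(|g(S)|). \tag{2}
$$

Now take $I$ to be a maximum independent set, of size $k^*$. Its complement is non-empty because $G$ has an edge. Since $2n\epsilon\le16e^{-8}<1/6$ for $n\ge2$, the lower bound in (1) gives

$$
OPT\ \ge\ \frac{\varphi(k^*)}{1+\epsilon}\ \ge\ \varphi(k^*)-2n\epsilon\ \ge\ \varphi(k^*)-\frac16. \tag{3}
$$

The two conditions follow.

- (c1) Choosing vertices greedily shows that $k^*\ge n/(\Delta+1)$. By (2), $OPT\le2n\le2(\Delta+1)k^*$.
- (c2) Let $k=|g(S)|$. There is nothing to prove if $k=k^*$. Otherwise $k^*-k\ge1$, and (2) and (3) give
$$
OPT-c(S)\ \ge\ (1-t)(k^*-k)-\frac16\ \ge\ \frac{k^*-k}{6}.
$$

So we may take $\alpha=2(\Delta+1)$ and $\beta=6$. □

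**Theorem 2** *Unless P = NP, neither **CS** nor Complete-**CS** has a PTAS.*

*Proof* Combine Theorem 1 with [1]. □

## 4 The reduction from emerging patterns

The hardness proof is complete. This section addresses the one remaining assertion of the analysis in [4], that emerging pattern mining (**EP**) L-reduces to Complete-**CS**.

An instance of **EP** consists of two lists $O'_+$ and $O'_-$ of transactions, which are subsets of $\{1,\dots,d\}$. For a pattern $P\subseteq\{1,\dots,d\}$, let $s_\pm(P)$ count the transactions of $O'_\pm$ that contain $P$. The goal is to maximize $s_+(P)$ subject to $s_-(P)=0$.

### 4.1 A counterexample to the original reduction

The reduction in [4] writes transactions as binary vectors. It takes two copies of each positive transaction and $2|O'_+|$ copies of each negative one, and it adds a negative all-ones vector. Ones then become $\gamma$, a large constant, and zeros become pairwise distinct values among $2\gamma,3\gamma,\dots$.

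**Proposition 1** *For every $\gamma>0$, this transformation violates (c1).*

*Proof* Take the single positive transaction $\{1\}$ and the single negative transaction $\emptyset$. The **EP** optimum is $1$, and three negative objects are created. A positive object $q$ differs from each of them by at least $\gamma$ in each of the dimensions $2,\dots,d$. Since $K_D(q,q)=1$, we get $c(D)\ge e^{(d-1)\gamma^2/2}/3$, which is unbounded in $d$. □

The case analysis in [4] misses queries that have a replaced zero inside the subspace. Such a query matches no negative object.

### 4.2 A corrected reduction

Contrast is always positive, so no reduction can satisfy (c1) when the **EP** optimum $s^*$ is $0$. We therefore assume $s^*\ge1$. Equivalently, some positive transaction $P_0$ lies in no negative one, and we can find it in polynomial time. As in [4], objects may be repeated and are counted with multiplicity.

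Let $N=|O'_+|+|O'_-|$, and let $L$ be the least positive integer for which $T=2^{L^2}\ge64N^6$. Then $T\le(64N^6)^4$, which is polynomial in $N$. Put $r=e^{-L^2/2}$. Since $\sqrt e\le2\le e$,

$$
rT\ge1,\qquad r^2T\le1,\qquad r\le\frac1{8N^3}.
$$

**Reduction 2** *Use dimensions $0,1,\dots,d$ and measure coordinates in units of $L$. For a transaction $x$, let $\bar x\in\{0,1\}^d$ indicate the items missing from $x$.*

- *$O_+$ holds the origin, and $T^2$ copies of $(1,\bar x)$ for each $x\in O'_+$.*
- *$O_-$ holds $T^2$ copies of $(1,\mathbf 0)$, $NT^2$ copies of $(1,\bar x)$ for each $x\in O'_-$, and $T^3$ copies of $(2,\bar x)$ for each $x\in O'_+$.*

*For a subspace $S$, put $P=S\setminus\{0\}$. Let $g(S)=P$ if $s_-(P)=0$ and $s_+(P)\ge1$, and let $g(S)=P_0$ otherwise.*

**Theorem 3** *On instances with a positive optimum, Reduction 2 is an L-reduction from **EP** to Complete-**CS**, with $\alpha=\beta=2$.*

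*Proof* In these units $K_S(y,z)=r^{\|y-z\|_S^2}$. Fix $S$ and $q\in O_+$.

Suppose first that $0\notin S$ or that $q$ is not the origin. Then $K_S(q,(2,\bar x))\ge rK_S(q,(1,\bar x))$, and $K_S(q,(1,\mathbf 0))$ is at least the kernel value between $q$ and the origin. Since $rT\ge1$, it follows that $c(S,q)\le1$.

Otherwise $0\in S$ and $q$ is the origin, so $K_S(q,(j,\bar x))=r^{j^2+|P\setminus x|}$. Divide both sums by $rT^2$, and use $1/(rT^2)\le r$ and $r^3T\le r$. This gives

$$
c(S,q)=\frac{s_+(P)+\epsilon_+}{1+Ns_-(P)+\epsilon_-},\qquad
0\le\epsilon_+\le(N+1)r\le\frac14,\qquad
0\le\epsilon_-\le N^2r\le\frac1{8N}. \tag{4}
$$

This value is below $1$ if $s_-(P)\ge1$ or $s_+(P)=0$, and it never exceeds $s_+(P)+1/4$.

Let $k=s_+(g(S))$, which is at least $1$. The two cases show that $c(S)\le k+1/4$. Hence $OPT\le s^*+1/4\le2s^*$, which is (c1).

Applying (4) to an optimal pattern together with dimension $0$ gives $OPT\ge s^*/(1+\epsilon_-)\ge s^*-1/8$. So if $k<s^*$, then $OPT-c(S)\ge s^*-k-3/8\ge(s^*-k)/2$. This proves (c2), the case $k=s^*$ being trivial. □

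## 5 Conclusions

With a common Gaussian bandwidth, contrast subspace mining is MAX SNP-hard, whether the query is given or chosen from the positive class. One construction with $|V|+|E|+1$ distinct objects proves both statements. The link to emerging patterns claimed in [4] also holds for instances with a positive optimum, once the reduction is changed.

The mining algorithms of [4] use bandwidths that depend on the class and the subspace. Neither the analysis there nor ours covers that setting, and extending the proof to it is a natural next step.
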